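# STABLE FAILURE OF THE DIMENSION RULE FOR NONSMOOTH DYNAMIC VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $k\ge2$ objectives, the efficient solutions are expected to form a set of dimension at most $k-1$ after a small perturbation of the costs. For the Hausdorff dimension of the set of terminal states, we prove this rule for every problem under generic $C^1$ perturbations, and we disprove it under $C^{1,\alpha}$ perturbations for every $\alpha>0$. There are problems with Lipschitz data for which all sufficiently small $C^{1,\alpha}$ perturbations leave a dimension greater than $k-1$. The supremum of such stable dimensions is $(1+\alpha)(k-1)-o(\alpha)$ as $\alpha\to0$, and it is at least $k-1+\frac16$ for $\alpha\ge\frac12$.

**1. Introduction.** The subject of this paper is the size of the solution set of a vector optimization problem. We fix some notation first. The number of objectives is $k\ge2$, and $\kappa:=k-1$. The $\ell^1$ norm is denoted by $|\cdot|$, Hausdorff dimension by $\dim$, and $\mathbf 1:=(1,\dots,1)$. For $y,y'\in R^k$ we write

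- (i) $y\le y'$ when $y_i\le y_i'$ for all $i$,
- (ii) $y\ll y'$ when $y_i<y_i'$ for all $i$.

Efficient solutions are usually obtained from a family of scalar problems, or of multiplier rules, with $k-1$ parameters. Shao [18] carries this out for control problems with Lipschitz data. One therefore expects the solutions to form a set of dimension at most $k-1$, once a small perturbation has removed accidental ties. For smooth finite-dimensional problems this *dimension rule* is well established (see [4], [7], [9], [12], [19]). For finite feasible sets, the number of efficient points under random linear perturbations is estimated in [1], [2], but such counts do not determine a Hausdorff dimension. We decide for which perturbations the rule holds for the problem of [18],

$$(P):\quad\begin{aligned}&\text{minimize: }\ \mathcal F(x,u):=(\mathcal F_1(x,u),\dots,\mathcal F_k(x,u))\\&\text{subject to: }\ \dot x(t)=\Phi(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\&\qquad\qquad\quad x(0)\in D,\qquad \mathcal G_j(x,u)\le0\quad(j=1,\dots,l),\end{aligned}$$

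where

$$\mathcal F_i(x,u):=\int_0^1F_i(t,x(t),u(t))\,dt+f_i(x(1))$$

and the $\mathcal G_j$ have the same form. The state $x:[0,1]\to R^m$ is absolutely continuous and the control $u:[0,1]\to R^n$ is measurable. The set $\Omega$ of admissible processes consists of the pairs which satisfy the constraints and make all integrands integrable. Controls which agree a.e. are identified.

**Definition 1:** A process $(x_*,u_*)\in\Omega$ is called

- (i) *locally weakly efficient* if $\mathcal F(x,u)\ll\mathcal F(x_*,u_*)$ holds for no $(x,u)\in\Omega$ with $x$ in some uniform neighborhood of $x_*$ (this is type (I) of [18]);
- (ii) *firmly efficient* if there is $\mu>0$ such that every other $(x,u)\in\Omega$ satisfies
$$\max_i\big(\mathcal F_i(x,u)-\mathcal F_i(x_*,u_*)\big)\ \ge\ \mu\,|\mathcal F(x,u)-\mathcal F(x_*,u_*)|\ >\ 0 .$$

A firmly efficient process is globally efficient, and properly efficient in the sense of Geoffrion [5]. It is also the only solution of each scalar problem attached to it in [18, Lemmas 1 and 2].

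For $0\le\alpha\le1$, let $C^{1,\alpha}$ be the Banach space of bounded maps with a bounded $\alpha$-Hölder derivative (a bounded continuous derivative if $\alpha=0$). Put
$$E_\alpha:=C^{1,\alpha}(R^{1+m+n},R^k)\times C^{1,\alpha}(R^m,R^k).$$
For $\omega=(V,\varphi)\in E_\alpha$, the perturbed problem has the same set $\Omega$ and the objective
$$\mathcal F^\omega(x,u):=\mathcal F(x,u)+\int_0^1V(t,x(t),u(t))\,dt+\varphi(x(1)).$$
Let $\mathcal W(\omega)$ be the set of terminal states $x(1)$ of its locally weakly efficient solutions, and $\mathcal E(\omega)\subset\mathcal W(\omega)$ that of its firmly efficient solutions.

**Definition 2:** The *stable dimension* $\mathrm{sd}(k,\alpha)$ is the supremum of the numbers $s$ such that some problem $(P)$ with $k$ objectives, and any $m,n,l$, satisfies $\dim\mathcal W(\omega)\ge s$ for all $\omega$ near $0$ in $E_\alpha$.

The dimension rule predicts $\mathrm{sd}(k,\alpha)=k-1$. Theorems 1–3 below give

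$$(1)\qquad \mathrm{sd}(k,0)=k-1,\qquad k-1<\mathrm{sd}(k,\alpha)\le(1+\alpha)(k-1)\quad(0<\alpha\le1),$$

$$(2)\qquad \lim_{\alpha\downarrow0}\frac{\mathrm{sd}(k,\alpha)-(k-1)}{\alpha}=k-1,\qquad \mathrm{sd}(k,\alpha)\ge k-1+\tfrac16\quad(\tfrac12\le\alpha\le1).$$

So $C^1$ is the exact threshold in the Hölder scale, and the upper bound in (1) is sharp to first order in $\alpha$. The lower bounds are the main results. They hold even for $\mathcal E(\omega)$, in problems with linear dynamics, convex constraints, convex running costs and Lipschitz terminal costs. No small smooth perturbation of the costs, linear or nonlinear, restores the rule in these problems. Theorem 4 gives one compact initial set on which the rule fails, for local solutions, for every smooth terminal cost with surjective derivative at the origin.

Our plan is to use pieces of the decision space which are large but have a small image. Such a piece is nearly parallel to the kernel of the derivative of the objective, so it serves only a narrow range of perturbations. The example must contain pieces for all ranges, and the wrong pieces must not dominate the right ones. We arrange this at one scale, in a form which can be repeated at all scales.

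The iteration is in the spirit of the recurrence criterion for stable intersections of Cantor sets [14], where $C^1$ is also the threshold [13]. An affine iteration of point–line configurations appears in [8]. The nearest geometric question is that of visible parts of fractals (see [15]). We use none of these results, only the following three lemmas, whose ideas are known.

**Lemma 1:** (cf. [16]) *Let $Y\subset R^k$ be bounded. There is $C$ such that, for $0<\tau\le1$, some subset $Y_\tau\subset Y$ of at most $C\tau^{-\kappa}$ points has this property: each $y\in Y$ satisfies $y'\le y+\tau\mathbf 1$ for some $y'\in Y_\tau$.*

*Proof.* Divide the space of the first $\kappa$ coordinates into cubes of side $\tau$. Over each cube which meets the projection of $Y$, choose a point of $Y$ whose last coordinate is within $\tau$ of the infimum over that cube. $\square$

For a $\kappa\times d$ matrix $\sigma$ and $(c,z)\in R^\kappa\times R^d$, put $\pi_\sigma(c,z):=c+\sigma z$.

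**Lemma 2:** (Falconer [3]) *Let $S\subset R^{\kappa\times d}$ be a Borel set. There is a Borel set $E\subset R^\kappa\times R^d$ such that $\pi_\sigma E$ differs from $[0,1]^\kappa$ by a null set for a.e. $\sigma\in S$, and is null for a.e. $\sigma\notin S$.*

This is a case of the "digital sundial" theorem of [3]. That theorem says that if subsets of the $\kappa$-dimensional subspaces of $R^{\kappa+d}$ are prescribed in a jointly measurable way, then some Borel set has these orthogonal projections, up to null sets, on almost all subspaces. To apply it, note that the row spaces of the matrices $(I,\sigma)$ form a chart of the Grassmannian. Moreover $\pi_\sigma$ is the orthogonal projection on the row space, followed by an isomorphism which depends smoothly on $\sigma$.

The last lemma is the trace-zero construction of Pohoata [17]. The use of sets without square differences to separate points from lines comes from [6].

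**Lemma 3:** *For every $\eta>0$ there are arbitrarily large integers $q$ and sets $S\subset q^{-1}Z\cap[-1,1]$, $W\subset[-1,1]$ with $\#S\ge q^{1/2-\eta}$ and $\#W\ge q^{1-\eta}$, such that*
$$(3)\qquad|(\xi'-\xi)^2+w'-w|\ge50/q\quad\text{for distinct }(\xi,w),(\xi',w')\in S\times W .$$

*Proof.* Fix a totally real number field in $R$ of degree $g>1/\eta$, and let $M$ be a large integer. Let $S_0$ consist of the algebraic integers of the field with all conjugates in $[-M,M]$. Let $W_0$ consist of those of trace zero with all conjugates in $[-M^2,M^2]$. Counting lattice points gives $\#S_0\ge cM^g$ and $\#W_0\ge cM^{2g-2}$, with $c>0$ independent of $M$.

For distinct pairs in $S_0\times W_0$, the algebraic integer $(\xi'-\xi)^2+w'-w$ is nonzero, because its trace is positive when $\xi\ne\xi'$. Its conjugates have modulus at most $6M^2$, and their product is a nonzero integer. Hence its modulus is at least $(6M^2)^{1-g}$.

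With $q:=10\cdot6^gM^{2g}$, the sets $S_0/M$ and $W_0/M^2$ therefore satisfy (3) with $60$ in place of $50$. Rounding the elements of $S_0/M$ to $q^{-1}Z$ changes the expression by at most $4/q$, and in particular keeps them distinct. $\square$

**2. Dimension estimates.** We begin with the upper bound, which needs no assumption on the data.

**Theorem 1.** *Let $0\le\alpha\le1$. For every problem $(P)$, the inequality $\dim\mathcal W(\omega)\le(1+\alpha)(k-1)$ holds for all $\omega$ in a dense $G_\delta$ subset of $E_\alpha$.*

*Proof.* Consider the countably many sets
$$\Omega':=\{(x,u)\in\Omega:\ x\in O,\ |\mathcal F(x,u)|\le M\},$$
where $O$ runs over a countable base of $C([0,1],R^m)$ and $M$ over the positive integers. Call $(x,u)\in\Omega'$ *$\tau$-efficient* for $\omega$ if no $(x',u')\in\Omega'$ has $\mathcal F^\omega(x',u')\ll\mathcal F^\omega(x,u)-\tau\mathbf 1$. Every locally weakly efficient solution is $\tau$-efficient for all $\tau>0$ in one of the sets $\Omega'$.

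Fix $\Omega'$, a rational $s>(1+\alpha)\kappa$ and an integer $j\ge1$. Let $\mathcal O$ be the set of $\omega$ such that, for some $\tau>0$, the terminal states of the $\tau$-efficient processes have a cover with $\sum(\mathrm{diam})^s<1/j$. By Baire's theorem it suffices to show that $\mathcal O$ is open and dense. It is open, because a process which is $\tau/2$-efficient for $\omega'$ is $\tau$-efficient for $\omega$ when $\omega'$ is close to $\omega$.

For density, fix $\omega$ and $\eta>0$. Take $\tau$ small and put $\lambda:=(\tau/\eta)^{1/(1+\alpha)}$. Lemma 1, applied to $\mathcal F^\omega(\Omega')$, selects at most $C\tau^{-\kappa}$ processes. Let $Y$ be the set of their terminal states. Mollify the indicator of $\{\mathrm{dist}(\cdot,Y)\ge\lambda/2\}$ at scale $\lambda/4$. The resulting function $g$ vanishes on $Y$, equals $1$ at distance at least $\lambda$ from $Y$, and has $C^{1,\alpha}$ norm at most $C(m)\lambda^{-1-\alpha}$. Thus $\omega':=\omega+(0,3\tau g\mathbf 1)$ is within $C(m,k)\eta$ of $\omega$.

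If $g(x(1))=1$, some selected process has an $\mathcal F^{\omega'}$-value at most $\mathcal F^{\omega'}(x,u)-2\tau\mathbf 1$. So the terminal states of the $\tau$-efficient processes for $\omega'$ lie in $C\tau^{-\kappa}$ balls of radius $\lambda$. Since $\tau^{-\kappa}\lambda^s\to0$ as $\tau\to0$, we have $\omega'\in\mathcal O$ for small $\tau$. $\square$

Next we prepare the lower bounds. Write the points of $R^{k+d}$ as $p=(y,z)$, with $y=(c,h)\in R^\kappa\times R$ and $z\in R^d$. We call $h$ the *height*. Put
$$\rho(c,h):=|c|+h,\qquad\Lambda(c,h):=h\mathbf 1+2k\Big(c_1,\dots,c_\kappa,-\sum_ic_i\Big).$$
The function $\rho$ is positively homogeneous and $1$-Lipschitz, and $\Lambda$ is an isomorphism of $R^k$. If $k$ numbers have sum zero, the largest is at least $1/(2k)$ times their $\ell^1$ norm. Hence
$$(4)\qquad\max_i(\Lambda y)_i\ge\rho(y).$$

Given a compact set $X\subset R^{k+d}$ and a closed cube $D\supset X$, we consider the problem

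$$(P_X):\quad\begin{aligned}&\text{minimize: }\ \mathcal F_i(x,u):=\int_0^1|u(t)|\,dt+f_i(x(1)),\quad i=1,\dots,k,\\&\text{subject to: }\ \dot x=u,\quad|u|\le1\ \text{ a.e.},\quad x(0)\in D,\end{aligned}$$

where $f_i(p):=(\Lambda y)_i+(2k+2)\,\mathrm{dist}(p,X)$. Its states and controls are bounded, so only the values of $\omega$ on a compact set matter. In particular, small linear perturbations are covered by what follows.

**Definition 3:** A point $p\in X$ is *firm* for a map $\Psi:X\to R^k$ if there is $\mu>0$ with
$$\rho(\Psi(p')-\Psi(p))\ge\mu|\Psi(p')-\Psi(p)|>0\quad\text{for all }p'\in X\setminus\{p\}.$$
The set $X$ is *$(\alpha,s)$-stable* if the firm points for $\Psi(y,z):=y+\psi(y,z)$ form a set of dimension at least $s$, for all $\psi$ near $0$ in $C^{1,\alpha}(R^{k+d},R^k)$.

**Lemma 4:** *If $X$ is $(\alpha,s)$-stable, then $(P_X)$ satisfies $\dim\mathcal E(\omega)\ge s$ for all $\omega$ near $0$ in $E_\alpha$.*

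*Proof.* Put $\psi(p):=\Lambda^{-1}\big(\varphi(p)+\int_0^1V(t,p,0)\,dt\big)$, which is small in $C^{1,\alpha}$. The constant process at $p\in X$ has the value $\Lambda\Psi(p)$.

Let $(x,u)$ be admissible, let $p'\in X$ be nearest to $x(1)$, and put $e:=\|u\|_{L^1}+|x(1)-p'|$. We have $|x(t)-x(1)|\le\|u\|_{L^1}$, and the components of $\Lambda$ are $2k$-Lipschitz. So for small $\omega$, every component of $\mathcal F^\omega(x,u)-\Lambda\Psi(p')$ lies between $e/2$ and $(4k+3)e$. If $p$ is firm, (4) gives
$$\max_i\big(\mathcal F^\omega(x,u)-\Lambda\Psi(p)\big)_i\ \ge\ \mu|\Psi(p')-\Psi(p)|+e/2\ \ge\ \mu'|\mathcal F^\omega(x,u)-\Lambda\Psi(p)|$$
with $\mu'>0$ independent of $(x,u)$. The middle term vanishes only for the constant process at $p$. Hence $p\in\mathcal E(\omega)$. $\square$

For example, every point of $X=[0,1]^\kappa\times\{0\}\times\{0\}$ is firm when $\psi$ is $\frac12$-Lipschitz. Together with Theorem 1, this gives $\mathrm{sd}(k,0)=k-1$.

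We now reduce stability to a condition on finitely many affine maps. Write a $k\times d$ matrix as $\theta=(\sigma,\beta)$, where $\beta$ is its last row, and put
$$L_\theta(y,z):=y+\theta z=(c+\sigma z,\ h+\langle\beta,z\rangle).$$
Let $B\subset R^{k+d}$ and $Q\subset R^{k\times d}$ be compact boxes with $0\in\mathrm{int}\,Q$. Let $0<\epsilon<r<1$ and $\delta:=\epsilon/r$. For each letter $a$ of a finite alphabet, let a *center* $(y_a,z_a)$ and a *label* $\theta_a\in R^{k\times d}$ be given, and put
$$T_a(y,z):=(y_a+\epsilon y-r\theta_az,\ z_a+rz).$$
We call $a$ *active* for $\theta$ if $\theta-\theta_a\in\delta\,\mathrm{int}\,Q$ and
$$(5)\qquad\rho(L_\theta(p'-p))>0\quad\text{for all }p\in T_aB,\ p'\in T_{a'}B,\ a'\ne a .$$
We impose the following hypotheses, with integers $N\ge N_0\ge1$.

(H1): $T_aB\subset B$ for all $a$, and the $z$-projections of $T_aB$ and $T_{a'}B$ are disjoint whenever $z_a\ne z_{a'}$.

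(H2): For every $\theta\in Q$ there is a set of $N$ active letters, at most $N_0$ of which have the same $z_a$.

**Lemma 5:** *Assume (H1), (H2) and $r^\alpha\le\delta$, where $0<\alpha\le1$. Then $B$ contains a compact $(\alpha,s)$-stable set, with*
$$s:=\frac{\log(N/N_0)}{\log(1/r)}+\frac{\log N_0}{\log(1/\epsilon)} .$$

*Proof.* The constants $C$ and $c_0$ below depend only on $B$, $Q$ and the maps $T_a$. For a word $\mathbf a=a_1\dots a_\nu$ put $T_{\mathbf a}:=T_{a_1}\circ\dots\circ T_{a_\nu}$ and $\theta_{\mathbf a}:=\sum_j\delta^{j-1}\theta_{a_j}$. By induction, the linear part of $T_{\mathbf a}$ is $(y,z)\mapsto(\epsilon^\nu y-r^\nu\theta_{\mathbf a}z,\ r^\nu z)$. Therefore $\mathrm{diam}\,T_{\mathbf a}B\le Cr^\nu$ and
$$(6)\qquad L_\theta(T_{\mathbf a}p'-T_{\mathbf a}p)=\epsilon^\nu L_{(\theta-\theta_{\mathbf a})/\delta^\nu}(p'-p).$$
Each infinite word is the address of one point, the intersection of the sets $T_{\mathbf a}B$ over its initial segments. Let $X$ be the compact set of all these points.

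Activity is an open condition on $\theta$, and $Q$ is compact. So we can choose $\mu>0$, and for each $\theta\in Q$ a set $A(\theta)$ as in (H2), such that every $a\in A(\theta)$ has two properties:

- the left side of (5) is at least $\mu$;
- $\theta'-\theta_a\in\delta Q$ whenever $|\theta'-\theta|\le\mu$.

Let $\|\psi\|_{C^{1,\alpha}}\le\eta$ with $\eta$ small. Then $D\Psi(p)=G(p)L_{\vartheta(p)}$, where $G:=I+D_y\psi$ and $\vartheta:=G^{-1}D_z\psi$. The supremum and the $\alpha$-Hölder constant of $\vartheta$ are at most $C\eta$. For each word $\mathbf a$, of length $\nu$, fix $p_{\mathbf a}\in T_{\mathbf a}B$ and put
$$\hat\theta_{\mathbf a}:=(\vartheta(p_{\mathbf a})-\theta_{\mathbf a})/\delta^\nu .$$

We construct a tree of words with $\hat\theta_{\mathbf a}\in Q$. Its root is the empty word, which qualifies for small $\eta$. The successors of $\mathbf a$ are the words $\mathbf aa$ with $a\in A(\hat\theta_{\mathbf a})$. To see that they qualify, write $\hat\theta_{\mathbf aa}=(\theta'-\theta_a)/\delta$ with $\theta':=(\vartheta(p_{\mathbf aa})-\theta_{\mathbf a})/\delta^\nu$, and note that
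$$|\theta'-\hat\theta_{\mathbf a}|\le C\eta\,r^{\nu\alpha}/\delta^\nu\le C\eta\le\mu .$$

Let $p$ have an address in the tree, and let $p'\in X$ have a different address. Let $\mathbf a$ be the longest common initial segment, of length $\nu$. By Taylor's formula on the convex set $T_{\mathbf a}B$ and by (6),
$$\big|\Psi(p')-\Psi(p)-\epsilon^\nu G(p_{\mathbf a})v\big|\le C\eta\,r^{\nu(1+\alpha)}\le C\eta\,\epsilon^\nu$$
for a vector $v$ with $\rho(v)\ge\mu$ and $|v|\le C$. Since $G-I$ has norm at most $C\eta$, we obtain for small $\eta$
$$(7)\qquad\rho(\Psi(p')-\Psi(p))\ge\tfrac12\mu\epsilon^\nu,\qquad|\Psi(p')-\Psi(p)|\le C\epsilon^\nu .$$
Thus every point with an address in the tree is firm.

Distribute a unit mass on these points by dividing it equally among the $N$ successors of each word. If two addresses in the tree first differ at place $\nu+1$, then $|p-p'|\ge c_0\epsilon^\nu$ by (7). If their sequences $(z_{a_j})$ first differ at place $\nu+1$, then $|p-p'|\ge c_0r^\nu$ by (H1).

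For $0<\lambda\le1$, let $\nu\le\nu'$ be the least integers with $\epsilon^\nu<\lambda$ and $r^{\nu'}<\lambda$. On a set of diameter less than $c_0\lambda$, the first $\nu$ letters and the first $\nu'$ vectors $z_{a_j}$ are constant. The mass of such a set is therefore at most
$$N^{-\nu}(N_0/N)^{\nu'-\nu}=N_0^{-\nu}(N/N_0)^{-\nu'}\le\lambda^s .$$
The mass distribution principle finishes the proof. (This last count is the usual one for self-affine carpets [11].) $\square$

To obtain (H2), we first solve a problem at one scale. Let $d:=2\kappa$. A *plate* is a set $C\times\{h\}\times\{z\}$, where $C\subset R^\kappa$ is a closed cube. A *screen* is a finite family of plates $P_e$ with labels $\theta_e\in R^{k\times d}$. Given $Q$ and $\delta$, we call a point $p\in P_e$ *good* for $\theta$ if $\theta-\theta_e\in\delta\,\mathrm{int}\,Q$ and $\rho(L_\theta(p'-p))>0$ for all points $p'$ of the other plates. This is an open condition on $(\theta,p)$. Hence the total $\kappa$-volume $v(\theta)$ of the good points is lower semicontinuous.

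In the next lemma it is essential that $v_0$ does not depend on $\delta$.

**Lemma 6:** *There is $v_0=v_0(k)>0$ with the following property. For every $0<\delta<1$ there are a box $Q=[-1,1]^{\kappa\times d}\times[-b,b]^d$ with $0<b\le1$, and a screen in $[-\frac12,\frac12]^{k+d}$, such that $v(\theta)\ge v_0$ for all $\theta\in Q$.*

*Proof.* [Selection of $\sigma$] Divide $\Sigma:=[-1,1]^{\kappa\times d}$ into finitely many cubes $S_j$ of side less than $\delta$, with centers $\sigma_j$. Let $E_j$ be given by Lemma 2 for $S_j$. By the measurable selection theorem, there is a Lebesgue measurable map which assigns to a.e. $(\sigma,\gamma)\in S_j\times[0,1]^\kappa$ a point of $E_j\cap\pi_\sigma^{-1}(\gamma)$. By Lusin's theorem it is continuous on a compact set with at least $9/10$ of the measure. The image of that set is a compact set $K_j\subset E_j$ with two properties:

- $\gamma\in\pi_\sigma K_j$ on at least $9/10$ of $S_j\times[0,1]^\kappa$;
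- $\pi_\sigma K_j$ is null for a.e. $\sigma\notin S_j$.

Both properties persist if $K_j$ is replaced by $M^{-1}\big(K_j+\{0,\dots,M-1\}^\kappa\times\{0\}\big)$. Taking $M$ large, we may assume $K_j\subset[-2,2]^{\kappa+d}$.

Choose a finite $\lambda$-net in each $K_j$. Number the points of all these nets as $(c_e,z_e)$, $e=1,2,\dots$, where the $e$-th point comes from $K_{j(e)}$. Put $C_e:=c_e+[-\lambda,\lambda]^\kappa$, and call $C_e+\sigma z_e$ the *shadow* of $e$. For $\sigma\in\Sigma$, the shadows with $j(e)=j$ cover the compact set $\pi_\sigma K_j$ and lie in its $\kappa\lambda$-neighborhood. For a.e. $\sigma\notin S_j$, the measure of their union therefore tends to $0$ with $\lambda$.

Let $Y$ be the set of $(\sigma,\gamma)\in\Sigma\times[0,1]^\kappa$ such that $\gamma$ lies in some shadow, and only in shadows of indices $e$ with $\sigma\in S_{j(e)}$. By dominated convergence, we can fix $\lambda<1$ so that $Y$ has at least $4/5$ of the measure of $\Sigma\times[0,1]^\kappa$.

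[Selection of $\beta$] Take a finite set $\Xi\subset[-1,1]^d$ whose Euclidean distance from each point of $[-1,1]^d$ is less than $\delta$. For small $\tau>0$ put $b:=\tau^2$, and consider the plates and labels
$$P_{e,\xi}:=C_e\times\{\tau e+\tfrac12\tau^3\langle\xi,\xi\rangle\}\times\{z_e-\tau\xi\},\qquad\theta_{e,\xi}:=(\sigma_{j(e)},\tau^2\xi)\qquad(\xi\in\Xi).$$
These plates lie in $[-3,3]^{k+d}$. For $\theta=(\sigma,\tau^2\beta)$ with $\beta\in[-1,1]^d$,
$$L_\theta P_{e,\xi}=(C_e+\sigma z_e-\tau\sigma\xi)\times\Big\{\tau e+\tau^2\langle\beta,z_e\rangle+\tau^3\big(\tfrac12\langle\xi,\xi\rangle-\langle\beta,\xi\rangle\big)\Big\}.$$

For a.e. $(\sigma,\gamma,\beta)\in Y\times[-1,1]^d$, the point $\gamma$ is on the boundary of no shadow, and $\beta$ has a unique Euclidean nearest point $\xi\in\Xi$. Let $e$ be the least index whose shadow contains $\gamma$. For all small $\tau$, there is $p\in P_{e,\xi}$ such that $L_\theta p$ lies over $\gamma$, and $p$ is good. Indeed:

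- the label satisfies $\theta-\theta_{e,\xi}\in\delta\,\mathrm{int}\,Q$;
- the images of the other plates with $e'\ge e$ are strictly higher;
- the images of the plates with $e'<e$ stay at a positive horizontal distance from $\gamma$, while all heights tend to $0$.

By Fatou's lemma we can fix $\tau$ so that the mean of $\min(v,1)$ over $Q$ is at least $3/4$. The open set $O:=\{\theta\in\mathrm{int}\,Q:v(\theta)>1/2\}$ then has at least half the volume of $Q$.

[Passage to every $\theta$] If we apply the shear $(y,z)\mapsto(y-\theta'z,z)$ to the screen and add $\theta'$ to its labels, then $v(\theta)$ is replaced by $v(\theta-\theta')$. Make one such copy for each $\theta'$ in the intersection $\Gamma$ of $2Q$ with a fine cubic lattice. The set $O$ contains a finite union of cubes with a third of the volume of $Q$. So if the lattice is fine enough, every $\theta\in Q$ satisfies $\theta-\theta'\in O$ for at least $2^{-kd-2}\#\Gamma$ points $\theta'\in\Gamma$.

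There is $K=K(k)$ such that $|p|\le K$ and $|L_\theta p|\le K$ for all points $p$ of these copies and all $\theta\in Q$. Let $M$ be the least integer with $M^\kappa\ge\#\Gamma$, so that $M^\kappa\le2^\kappa\#\Gamma$. Translate the copies in the variable $c$ by distinct points of $5K\{1,\dots,M\}^\kappa$. Points of different copies then satisfy $\rho(L_\theta(p'-p))\ge3K$, so the volumes of good points add.

Finally, multiply all plates by $1/(12KM)$ and keep the labels. The resulting screen lies in $[-\frac12,\frac12]^{k+d}$ and satisfies $v\ge2^{-kd-\kappa-3}(12K)^{-\kappa}$ on $Q$. $\square$

**Theorem 2.** *Let $k\ge2$ and $0<\eta<1$. There is $\alpha_0\in(0,1]$ such that, for each $0<\alpha\le\alpha_0$, some problem $(P_X)$ with $X\subset R^{3k-2}$ satisfies*
$$\dim\mathcal E(\omega)\ge(1+\alpha)(k-1)-\eta\alpha\quad\text{for all }\omega\text{ near }0\text{ in }E_\alpha .$$
*In particular, $\mathrm{sd}(k,\alpha)>k-1$ for every $0<\alpha\le1$.*

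*Proof.* Fix $\delta$, to be chosen at the end, and take $Q$ and the screen from Lemma 6. Write its plates as $P_e=(c_e+[0,\ell_e]^\kappa)\times\{h_e\}\times\{z_e\}$.

By openness and the compactness of $Q$, there are $\mu>0$ and finitely many subsets $Y_1,Y_2,\dots$ of the screen with the following properties. Each $Y_i$ is a finite union of closed cubes, of total volume at least $v_0/2$. For every $\theta\in Q$, some $Y_i$ consists of good points $p$ which satisfy $\rho(L_\theta(p'-p))\ge\mu$ for all $p'$ in the other plates. After moving the plates slightly and halving $\mu$, we may assume that the $z_e$ are distinct.

Let $r$ be small, and put $\epsilon:=\delta r$, $B:=[-1,1]^{k+d}$, $H:=5k^2$ and $q:=\lceil\epsilon^{-1/2}\rceil$. Let $\chi:\{0,\dots,q^2-1\}\to\{0,\dots,q-1\}^2$ be a bijection which takes consecutive integers to adjacent points. The letters are the pairs $a=(e,j)$ with $j\in Z^\kappa$ and $H\epsilon j\in[0,\ell_e]^\kappa$. Define
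$$\zeta_j:=3r\big(\chi(j_1),\dots,\chi(j_\kappa)\big)\in R^d,\qquad\theta_a:=\theta_e,$$
$$(y_a,z_a):=(c_e+H\epsilon j,\,h_e,\,z_e)+(-\theta_e\zeta_j,\,\zeta_j).$$
Then $|\zeta_j-\zeta_{j'}|\le3r|j-j'|$, and $|\zeta_j|\le3rdq\to0$ as $r\to0$. Hence $T_aB$ is uniformly close to the grid point $(c_e+H\epsilon j,h_e,z_e)$ of $P_e$. For small $r$, the cubes $z_a+[-r,r]^d$ are pairwise disjoint, and (H1) holds.

Let $\theta\in Q$, and let the grid point of $a=(e,j)$ belong to the corresponding set $Y_i$. We show that $a$ is active. For letters $a'$ of other plates, (5) follows from the margin $\mu$ when $r$ is small. On the plate $P_e$ we have
$$L_\theta T_{(e,j)}(y,z)=L_\theta(c_e,h_e,z_e)+(H\epsilon j,0)+(\theta-\theta_e)(\zeta_j+rz)+\epsilon y,$$
and the entries of $\theta-\theta_e$ have modulus less than $\delta$. So for $a'=(e,j')$ with $j'\ne j$, the left side of (5) is at least
$$\epsilon\big((H-3k)|j-j'|-2kd-2k\big)>0 .$$

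For small $r$, each $Y_i$ contains at least $c_1\epsilon^{-\kappa}$ grid points, where $c_1:=v_0H^{-\kappa}/4$ depends only on $k$. Thus (H2) holds with $N_0=1$ and $N\ge c_1\epsilon^{-\kappa}$.

Now take $r:=\delta^{1/\alpha}$, which is small enough when $\alpha\le\alpha_0(\delta)$. Lemma 5 gives an $(\alpha,s)$-stable set with
$$s=\frac{\log N}{\log(1/r)}\ge(1+\alpha)\kappa-\alpha\,\frac{\log(1/c_1)}{\log(1/\delta)} .$$
Choose $\delta$ so that the last fraction is at most $\eta$, and apply Lemma 4. The final assertion follows because $E_\alpha$ embeds continuously in $E_{\alpha_0}$ for $\alpha\ge\alpha_0$. $\square$

Lemma 2 gives no bound on the scales involved, so $\alpha_0$ is not explicit. Using Lemma 3 in its place, we obtain a definite excess with only $k+1$ state variables.

**Theorem 3.** *Let $k\ge2$ and $\eta>0$. There is a compact $(\frac12,\,k-\frac56-\eta)$-stable set $X\subset R^{k+1}$. Hence $(P_X)$ satisfies*
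$$\dim\mathcal E(\omega)\ge k-1+\tfrac16-\eta\quad\text{for all }\omega\text{ near }0\text{ in }E_{1/2}.$$

*Proof.* [The case $k=2$] Here $d=1$. Take $q$, $S$, $W$ from Lemma 3, with $q$ large. By (3) there is an injection $\iota:W\to\{1,\dots,q\}$. Put
$$\delta:=\frac1q,\qquad r:=\frac1{24q^2},\qquad\epsilon:=\frac1{24q^3},$$
$$B:=\{|c|\le300q^2,\ |h|\le1/q,\ |z|\le3\},\qquad Q:=[-1,1]\times[-1/q,1/q].$$
The letters are $a=(i,j,b,\xi,w)$, where $i$ and $j$ are integers with $|i|\le3q$ and $1\le j\le q$, $b\in\frac12Z$ with $|b|\le q$, and $(\xi,w)\in S\times W$. Call $(i,\,j,\,2b\bmod2)$ the *block* of $a$. Number the blocks by distinct integers in $[1,14q^2]$, and let $\nu(a)$ be the number of the block of $a$. Define
$$c_a:=20\nu(a)+w+\xi^2-\frac{i\xi}q,\qquad h_a:=\frac{b^2}{2q^4},$$
$$z_a:=\xi+\frac jq+\frac{\iota(w)-b}{q^2},\qquad\theta_a:=\Big(\frac iq-2\xi,\ \frac b{q^2}\Big).$$
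We have $|c_a|\le280q^2+5$, $|h_a|\le1/(2q^2)$ and $|z_a|\le2+2/q$. The two entries of $\theta_a$ have modulus at most $5$ and $1/q$. So $T_aB\subset B$. Also $z_a\in(2q^2)^{-1}Z$ and $6r<1/(2q^2)$. Thus (H1) holds.

Let $\theta=(\sigma,\beta)\in Q$. For any letter $a$, the horizontal component of $L_\theta$ at its center is
$$(8)\qquad20\nu(a)+\frac{\sigma j}q+w+\xi^2+\Big(\sigma-\frac iq\Big)\xi+\sigma\,\frac{\iota(w)-b}{q^2}.$$
On $T_aB$, the two components of $L_\theta$ differ from their values at the center by at most
$$(9)\qquad300q^2\epsilon+18r\le\frac{13}q\qquad\text{and}\qquad\frac{1+3|b-q^2\beta|}{24q^4},$$
respectively. Any two heights in $L_\theta B$ differ by at most $8/q$.

Choose an integer $i_0$ with $|q\sigma-i_0|\le\frac12$, and $b\in\frac12Z$ with $|b-q^2\beta|\le\frac14$. We claim that
$$a=(i_0+2q\xi,\ j,\ b,\ \xi,\ w)$$
is active for all $j,\xi,w$. Its label is $(i_0/q,\,b/q^2)$, so $\theta-\theta_a\in\delta\,\mathrm{int}\,Q$. For (5) there are three cases.

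(i) Let $a'$ lie in another block. The expression (8) is within $7+2/q$ of $20\nu(a)$, and likewise for $a'$. By (9), the images of $T_aB$ and $T_{a'}B$ are horizontally at least $6-30/q>8/q$ apart.

(ii) Let $a'$ lie in the same block, with $(\xi',w')\ne(\xi,w)$. Since $|\sigma-i/q+2\xi|\le1/(2q)$, the two values of (8) differ by $(\xi'-\xi)^2+w'-w$, up to an error of at most $5/q$. By (3) and (9), the images are horizontally at least $19/q>8/q$ apart.

(iii) Otherwise $a'$ differs from $a$ only in having $b'$ in place of $b$, where $b'-b$ is a nonzero integer. Put $e:=|b-q^2\beta|\le\frac14$ and $e':=|b'-q^2\beta|\ge\frac34$. The image of the center of $a'$ is higher than that of $a$ by
$$\frac{e'^2-e^2}{2q^4}\ge\frac{8e'}{24q^4}.$$
The two height errors in (9) have a sum of at most $(\frac{11}4+3e')/(24q^4)\le7e'/(24q^4)$. So the whole image of $T_{a'}B$ is higher than that of $T_aB$.

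This proves the claim. Among these active letters, $z_a$ determines $w$ and $q\xi+j$. Hence (H2) holds with $N=q\,\#S\,\#W$ and $N_0=\#S$. Since $r^{1/2}\le\delta$, Lemma 5 gives a $(\frac12,s)$-stable set $X_2\subset R^3$, where for large $q$
$$s=\frac{\log(q\,\#W)}{\log(24q^2)}+\frac{\log\#S}{\log(24q^3)}\ge\frac76-\eta .$$

[The case $k\ge3$] Write a point of $R^{k+1}$ as $(p,\bar c)$, with $p=(c_1,h,z)$ and $\bar c=(c_2,\dots,c_\kappa)$. Let $X:=X_2\times[-1,1]^{k-2}$. Split $\Psi=y+\psi$ into its $(c_1,h)$-part $\Psi_0$ and its $\bar c$-part $\bar\Psi$.

For small $\psi$, the equation $\bar\Psi(p,\bar c)=\gamma$ has a unique solution $\bar c=g(p,\gamma)$. By the implicit function theorem, $g(p,\gamma)-\gamma$ is small in $C^{1,1/2}$. Hence
$$\Psi^\gamma(p):=\Psi_0(p,g(p,\gamma))$$
is a small $C^{1,1/2}$ perturbation of $(c_1,h)$, uniformly in $\gamma$, and it is $\frac12$-Lipschitz in $\gamma$.

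Let $\gamma\in[-\frac12,\frac12]^{k-2}$, and let $p\in X_2$ be firm for $\Psi^\gamma$. Then $(p,g(p,\gamma))\in X$. For any $(p',\bar c')\in X$, put
$$\gamma':=\bar\Psi(p',\bar c'),\qquad v:=\Psi^\gamma(p')-\Psi^\gamma(p),\qquad\Delta:=\Psi(p',\bar c')-\Psi(p,g(p,\gamma)).$$
Then
$$\rho(\Delta)\ge\mu|v|+\tfrac12|\gamma'-\gamma|,\qquad|\Delta|\le|v|+\tfrac32|\gamma'-\gamma| .$$
The first lower bound vanishes only if $(p',\bar c')=(p,g(p,\gamma))$. So this point is firm for $\Psi$.

Thus the firm points meet each fiber $\bar\Psi^{-1}(\gamma)$, for $\gamma$ in a cube, in a set of dimension at least $\frac76-\eta$. Eilenberg's inequality [10, Theorem 7.7] states that
$$\int^*\mathcal H^s(E\cap\bar\Psi^{-1}(\gamma))\,d\gamma\le C\,\mathcal H^{s+k-2}(E)$$
for every set $E$. It follows that the firm points have dimension at least $k-\frac56-\eta$. Lemma 4 gives the last assertion. $\square$

Theorems 1–3 prove (1) and (2). If the initial set is only required to be closed, as in [18], and local solutions are counted, then the smallness of the perturbation can be dropped.

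**Theorem 4.** *For $k\ge2$ there is a compact set $D\subset R^{k+1}$ with the following property. Let $f:R^{k+1}\to R^k$ be of class $C^{1,1/2}$ near $0$, with $Df(0)$ surjective. Consider the problem of minimizing $f(x(1))$ subject to $\dot x=0$, $x(0)\in D$. The terminal states of the solutions which are efficient in some uniform neighborhood form a set of dimension at least $k-1+\frac16$.*

*Proof.* Let $X_j$ be the set of Theorem 3 for $\eta=1/j$. Choose a sequence $(A_\nu,j_\nu)$ in which every pair of an invertible rational matrix and a positive integer occurs infinitely often. Choose points $p_\nu\to0$ and numbers $\lambda_\nu\downarrow0$ so that the sets
$$D_\nu:=p_\nu+\lambda_\nu A_\nu X_{j_\nu}$$
are pairwise disjoint, avoid $0$ and converge to $\{0\}$. Then $D:=\{0\}\cup\bigcup_\nu D_\nu$ is compact, and each $D_\nu$ is open in $D$.

Fix $f$ and $j$. Since $Df(0)$ is surjective, there is an invertible rational $A$ for which $\Lambda^{-1}Df(0)A$ is as close to $L_0$ as we wish. Along the indices with $(A_\nu,j_\nu)=(A,j)$, the maps
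$$\Psi_\nu(p):=\lambda_\nu^{-1}\Lambda^{-1}\big(f(p_\nu+\lambda_\nu Ap)-f(p_\nu)\big)$$
converge to $\Lambda^{-1}Df(0)A$ in $C^{1,1/2}$ on bounded sets. Multiply $\Psi_\nu-L_0$ by a fixed cut-off function which equals $1$ near $X_j$. The stability of $X_j$ then shows that, for some $\nu$, the firm points for $\Psi_\nu$ have dimension at least $k-\frac56-\frac1j$. By (4), their images in $D_\nu$ are efficient for $f$ on $D_\nu$, and hence locally on $D$. Now let $j\to\infty$. $\square$

**Remark.** The efficient processes constructed above are constant, so the lower bounds also hold for the sets of trajectories in the uniform norm. Theorem 1 concerns terminal states only, and throughout only the costs are perturbed. The exact value of $\mathrm{sd}(k,\alpha)$ for a fixed $\alpha>0$ is not determined here. For two objectives and $\alpha=\frac12$, it lies between $\frac76$ and $\frac32$.
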